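# A MINIMAX PRINCIPLE WITH A SECOND-ORDER PALAIS-SMALE CONDITION FOR CONTINUOUS FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** For functionals that are merely continuous, we prove a deformation lemma for compact families of dimension at most $k$ and a minimax principle with a Morse index bound. The bound is expressed by averages of $k+1$ second-order subjets along finite-dimensional subspaces. On a 2-uniformly smooth Banach space it holds asymptotically along a Palais-Smale sequence with any prescribed Lipschitz weight $\varphi\ge1$, so compactness is needed only for such sequences. On an arbitrary Banach space, under the first-order weighted compactness condition, it holds at a critical point on the minimax level.

**AMS (MOS) Subject Classification.** 58E05, 49J52, 49J35

## 1. INTRODUCTION AND STATEMENTS OF RESULTS

Our aim is to add second-order information to the non-smooth critical point theory of Kristály, Motreanu and Varga [13]. That theory treats locally Lipschitz functionals under a weighted compactness condition, which unifies those of Chang [3] and of Kourogenis and Papageorgiou [12]. The theory of the weak slope [5], [7] reaches continuous functionals and, by Corvellec [4], also conditions of Cerami type. These results are all of first order. We weaken the compactness condition of [13] and strengthen its Mountain Pass Theorem by a Morse index bound that requires no differentiability.

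Throughout, $(X,\|\cdot\|)$ is a real Banach space, $f:X\to\mathbb R$ is continuous, $\varphi:X\to[1,\infty)$ is globally Lipschitz, and $k\ge0$ is an integer. Duality pairings are written $(\cdot,\cdot)$, and $\dim Q$ is the covering dimension of a compact metric space $Q$. We put $f^c=\{x:f(x)\le c\}$.

The *weak slope* $|df|(x)$ is the supremum of those $\sigma\ge0$ for which there are $\delta>0$ and a continuous $\mathcal H:B(x,\delta)\times[0,\delta]\to X$ with
$$\|\mathcal H(y,t)-y\|\le t,\qquad f(\mathcal H(y,t))\le f(y)-\sigma t .$$
It is lower semicontinuous. If $f$ is locally Lipschitz, then $|df|\ge\lambda$, where $\lambda(x)$ is the least norm of an element of Clarke's generalized gradient at $x$ (see [7]).

Let $L\subset X$ be a finite-dimensional subspace. A *subjet of $f$ at $y$ along $L$* is a pair $(\xi,A)$, consisting of a linear form and a quadratic form on $L$, such that
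$$f(y+h)\ge f(y)+(\xi,h)+\tfrac12A(h)+o(\|h\|^2),\qquad h\in L,\ h\to0 .$$
An *$(L,\delta)$-frame at $x$* consists of:

- subjets $(\xi_0,A_0),\dots,(\xi_k,A_k)$ of $f$ along $L$ at points of $B(x,\delta)$;
- weights $t_0,\dots,t_k\ge0$ with sum $1$;
- a subspace $S\subset L$ of codimension at most $k$ such that $|(\xi_i-\xi_j,h)|\le\delta\|h\|$ for all $h\in S$ and all $i,j$.

The *mean* of the frame is $(\xi,A)=\sum_i t_i(\xi_i,A_i)$. We say that $x$ *has index at most $k$* if, for every finite-dimensional $L\subset X$ and every $\delta>0$, the mean of some $(L,\delta)$-frame at $x$ satisfies
$$|(\xi,h)|\le\delta\|h\|\ \text{ on }L,\qquad A(h)\ge-\delta\|h\|^2\ \text{ on }S. \tag{1}$$

To measure this property along sequences, fix a Banach space $(Y,|\cdot|)$, with $Y\subset X$ and $\|\cdot\|\le|\cdot|$, which is 2-uniformly smooth. This means that, for some $C\ge2$,
$$|y+h|^2+|y-h|^2\le2|y|^2+C|h|^2,\qquad y,h\in Y. \tag{2}$$
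One can take $Y=X$ when $X$ is a Hilbert space, or $L^p$ or $W^{1,p}$ with $2\le p<\infty$. In an arbitrary $X$, one can take any continuously embedded Hilbert space, after rescaling its norm.

Let $\mu_k(x)\in[0,\infty]$ be the infimum of those $\sigma>0$ for which, for every finite-dimensional $L\subset Y$ and every $\delta>0$, the mean of some $(L,\delta)$-frame at $x$ satisfies
$$\varphi(x)\,|(\xi,h)|\le\sigma|h|\ \text{ on }L,\qquad \varphi(x)^2A(h)\ge-\sigma|h|^2\ \text{ on }S. \tag{3}$$
The function $\mu_k$ is lower semicontinuous, because $\varphi$ is continuous and an $(L,\delta/2)$-frame at a point of $B(x,\delta/2)$ is an $(L,\delta)$-frame at $x$. Set
$$m_k=\max\{\varphi\,|df|,\ \mu_k\},\qquad K_c^k=\{x\in X: f(x)=c,\ m_k(x)=0\}.$$
When $Y=X$, the equality $\mu_k(x)=0$ says exactly that $x$ has index at most $k$.

We consider three compactness conditions at level $c$. Each asks for a convergent subsequence of every sequence $\{x_n\}$ such that $f(x_n)\to c$ and, respectively:

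a) $\varphi(x_n)\lambda(x_n)\to0$. This is the $(\varphi-C)_c$-*condition* of [13], for locally Lipschitz $f$.

b) $\varphi(x_n)|df|(x_n)\to0$. We call this the $(\varphi-C)^w_c$-*condition*.

c) $m_k(x_n)\to0$. We call this the $(\varphi-C)^k_c$-*condition*.

Then a) implies b), and b) implies c) for every $k$ and $Y$. The last condition is enough to deform $k$-dimensional families.

**Theorem 1.** *Let $X,Y,f,\varphi,k$ be as above, and let $f$ satisfy the $(\varphi-C)_c^k$-condition. Given $\varepsilon_0>0$ and a neighborhood $U$ of $K_c^k$, there is $\varepsilon\in(0,\varepsilon_0)$ with the following property. For every compact metric space $Q$ with $\dim Q\le k$, every continuous $g:Q\to X$ and every $\nu>0$, there is a continuous $\eta:Q\times[0,1]\to X$ such that*

(a) $\eta(q,0)=g(q)$ *and* $\|\eta(q,t)-g(q)\|\le\varepsilon_0\varphi(g(q))$;

(b) $\eta(q,t)=g(q)$ *whenever* $|f(g(q))-c|\ge\varepsilon_0$;

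(c) $f(\eta(q,t))\le f(g(q))+\nu$;

(d) $g(q)\in f^{c+\varepsilon}$ *implies* $\eta(q,1)\in f^{c-\varepsilon}\cup U$;

(e) $g(q)\in f^{c+\varepsilon}\setminus U$ *implies* $\eta(q,1)\in f^{c-\varepsilon}$.

**Remark 1.** Unlike [13, Theorem 1], this result does not deform the whole space, and it gives monotonicity only up to the arbitrary error $\nu$. The first restriction is unavoidable. For $f(x)=-\|x\|^2$ on $X=Y=\mathbb R^{k+1}$ we have $K_0^k=\emptyset$. Yet by Brouwer's theorem the unit ball cannot be pushed below level $0$ with its boundary fixed.

Theorem 1 leads to our main result.

**Theorem 2.** (Minimax Principle) *Let $X,Y,f,\varphi,k$ be as above. Let $Q$ be a nonempty compact metric space with $\dim Q\le k$, let $Q_0\subset Q$ be closed, and let $g_0:Q\to X$ be continuous. Put*
$$\Gamma=\{g\in C(Q,X):g=g_0\text{ on }Q_0\},\qquad c=\inf_{g\in\Gamma}\max_Q f\circ g,$$
*and assume $c>\sup_{Q_0}f\circ g_0$, where $\sup\emptyset=-\infty$.*

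(i) *There is a sequence $\{x_n\}$ with $f(x_n)\to c$, $\varphi(x_n)|df|(x_n)\to0$ and $\mu_k(x_n)\to0$.*

(ii) *If $f$ satisfies the $(\varphi-C)_c^k$-condition, then $K_c^k\ne\emptyset$.*

(iii) *If $f$ satisfies the $(\varphi-C)_c^w$-condition, then some point $x$ with $f(x)=c$ and $|df|(x)=0$ has index at most $k$. This assertion does not involve $Y$.*

**Theorem 3.** (Mountain Pass Theorem) *Let $X,Y,f,\varphi$ be as above. Suppose that $\|x_1\|>\rho>0$ and*
$$\max\{f(0),f(x_1)\}<\alpha\le\inf_{\|x\|=\rho}f(x).$$
*Let $c$ be the infimum of $\max f\circ g$ over all paths $g$ from $0$ to $x_1$. Then $c\ge\alpha$, and* (i)–(iii) *of Theorem 2 hold with $k=1$.*

Theorem 3 contains [13, Theorem 2]. Under the hypotheses of that theorem it gives a critical point near which, along each $L$, there are two subjets with the following properties. Their mean gradient is almost zero, and their mean Hessian is almost nonnegative on a subspace of codimension at most one on which the two gradients almost agree.

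**Remark 2.** Suppose that $Y=X$, with the same norm, and that $f$ is $C^2$. A subjet at $y$ then has $\xi=f'(y)|_L$ and $A\le f''(y)|_L$. Hence $\mu_k(x)<\sigma$ implies that $\varphi(x)\|f'(x)\|\le\sigma$, and that there is no $(k+1)$-dimensional subspace on which $\varphi(x)^2f''(x)(h)<-\sigma\|h\|^2$ for all $h\neq0$.

The closest earlier result is therefore that of Fang and Ghoussoub [8]. They obtain such Palais-Smale sequences, without a weight, for $C^2$ functionals on Hilbert spaces under Hölder conditions on the derivatives. Index bounds at critical points are due to Lazer and Solimini [15], among others, for smooth functionals, and to Lancelotti [14] for a class of continuous quasilinear integral functionals. For $k=0$, $Y=X$ and $\varphi\equiv1$, assertion (i) follows from the Borwein-Preiss principle [1].

Frames are modeled on the Morse theory of minima of finitely many smooth functions [9], [11]. Lewis and Pang [16] study non-smooth mountain passes through pairs of nearby points. We know of no published second-order minimax principle for general continuous, or general locally Lipschitz, functionals.

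**Remark 3.** Condition c) is strictly weaker than b). On $X=Y=\mathbb R^2$, with $x=(a,b)$, let
$$f(x)=\max\Big\{0,\ 1-\big|\|x\|-1\big|,\ \max_{n\ge1}\big(1-(a-5n)^2-|b|\big)\Big\}.$$
This Lipschitz function satisfies the hypotheses of Theorem 3 with $x_1=(0,3)$ and $\rho=\alpha=c=1$. The points $p_n=(5n,0)$ are maxima, so $|df|(p_n)=0$ by Brouwer's theorem. Thus a) and b) fail for every weight.

Now take $\varphi\equiv1$, $k=1$ and $L=\mathbb R^2$. A subjet at a point within a small distance $\delta$ of $p_n$ has $\xi=(s,\pm1)$ with $|s|<2\delta$, and $A(h)\le-2h_1^2$. If (3) holds with $\sigma<1$, both signs must occur in the frame. A unit vector $h\in S$ then has $|h_2|\le5\delta/2$, which contradicts the second inequality in (3) for small $\delta$. So $\mu_1(p_n)\ge1$.

A sequence tending to infinity along which $f\to1$ approaches $\{p_n:n\ge1\}$. By translation and lower semicontinuity, $\liminf\mu_1\ge1$ along it. Hence c) holds.

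**Remark 4.** Both occurrences of $k$ in the definition of a frame are optimal. Let $X=Y=L=\mathbb R^k$ with $k\ge1$, let $Q$ be the closed unit ball, $Q_0$ its boundary, and $g_0$ the identity. In both examples below, $c=0$.

- For $f(x)=-\|x\|^2$, (3) with $\sigma<2$ forces $S=\{0\}$, which has codimension $k$.
- Let $f(x)=\min_i\langle e_i,x\rangle$, where the unit vectors $e_0,\dots,e_k$ form a regular simplex centered at $0$. Every subjet has $\xi\in\{e_0,\dots,e_k\}$. A convex combination of $k$ of these vectors has norm at least $1/k$, so $k+1$ subjets are needed.

Nor does (i) extend to all weights of the first-order theory, which admits radial weights with $\int^\infty dr/\varphi=\infty$, where $r=\|x\|$. On $X=Y=\mathbb R^2$, take $\varphi=(e+r)\log(e+r)$ and a smooth $f>0$ equal to $1/\log\log r$ for large $r$. With $Q$ a point and $Q_0=\emptyset$ we have $c=0$. The tangential second derivative gives $\mu_0(x)\ge\log r/(\log\log r)^2\to\infty$ as $f(x)\to0$.

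All three theorems are proved in Section 2.

## 2. PROOFS

Besides Sard's theorem, we use two known results. Superjets are defined like subjets, with the inequality reversed.

**(CI)** [6, Theorem 3.2]. Let $V$ be upper semicontinuous and $f$ continuous on a Euclidean space, and let $K>0$. Suppose that $V(x)-f(y)-K|x-y|^2$ attains a maximum at $(\hat x,\hat y)$. Then there are a linear form $\zeta$, quadratic forms $B\le A$, and points $x_n\to\hat x$, $y_n\to\hat y$ with $V(x_n)\to V(\hat x)$, such that some superjets of $V$ at $x_n$ tend to $(\zeta,B)$ and some subjets of $f$ at $y_n$ tend to $(\zeta,A)$.

**(HW)** [10, Theorem VI 1]. A continuous map from a compact metric space of dimension at most $k$ into $\mathbb R^{k+1}$ is a uniform limit of continuous maps that vanish nowhere.

The first lemma smooths $f$ in such a way that points of low index can be traced back to $k+1$ subjets of $f$. The use of Perron's method for piecewise smooth approximation is an idea from Bungart's work on $q$-plurisubharmonic functions [2]. We write $I$ for the squared Euclidean norm, and $B<A$ when $A-B$ is positive definite.

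**Lemma 1.** *Let $E$ be a Euclidean space, $f:E\to\mathbb R$ continuous, $D\subset E$ compact, $0<\epsilon<1$ and $M>0$. There is $u\in C^\infty(E)$, with $|u-f|<\epsilon$ on $D$, having the following property. If $p\in D$ and $u''(p)\ge-MI$ on a subspace $S$ of codimension at most $k$, then there are subjets $(\xi_i,A_i)$ of $f$ at points $y_i$, $0\le i\le k$, and weights $t_i\ge0$ with sum $1$, such that*
$$|y_i-p|<\epsilon,\quad \Big|u'(p)-\sum t_i\xi_i\Big|<\epsilon,\quad \big|(\xi_i-u'(p))|_S\big|<\epsilon,\quad u''(p)<\sum t_iA_i+\epsilon I. \tag{4}$$

**Proof.** Changing $f$ outside the $\epsilon$-neighborhood of $D$, we may assume that it has compact support. Put $T=\sup f+1$. Let $\mathcal G$ be the open set of triples $(x,\zeta,B)$ for which $f$ has a subjet $(\xi,A)$ at some point $y$ with
$$|y-x|<\epsilon,\qquad|\xi-\zeta|<\epsilon,\qquad B<A+\epsilon I.$$
The *jet* of a smooth function $v$ at $x$ is $(x,v'(x),v''(x))$.

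*Step 1: approximation by a finite minimum.* Call a finite family of smooth functions on $E$, with pointwise minimum $w$, *admissible* if $f\le w\le T$ and the jet of a member $v$ lies in $\mathcal G$ wherever $v=w<T$. The family $\{T\}$ is admissible, and so is the union of two admissible families.

Let $W$ be the infimum of all these minima $w$. It is upper semicontinuous, and $f\le W\le T$. If $W$ is strictly below a continuous function on a compact set, then so is some $w$, by a finite covering argument.

We claim that $W=f$. Suppose that $W(x_0)>f(x_0)$. For small $\alpha>0$, let $(\hat x,\hat y)$ maximize
$$W(x)-\alpha|x|^2-f(y)-\alpha^{-1}|x-y|^2 .$$
The maximum is at least $\frac12(W(x_0)-f(x_0))$, so $\alpha|\hat x|^2+\alpha^{-1}|\hat x-\hat y|^2\le T-\inf f$. Since $f$ is uniformly continuous, for small $\alpha$ we have
$$W(\hat x)>f(\hat x),\qquad |\hat x-\hat y|<\epsilon,\qquad 2\alpha|\hat x|<\epsilon,\qquad 2\alpha<\epsilon.$$
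Apply (CI) to $V=W-\alpha|\cdot|^2$ and take $z=x_n$ with $n$ large. Then $W(z)>f(z)$, and there is a quadratic polynomial $P_0$, whose jet at $z$ lies in $\mathcal G$, such that
$$P_0(z)=W(z),\qquad W(x)\le P_0(x)+o(|x-z|^2).$$

Put $P(x)=P_0(x)+\beta(|x-z|^2-r^2/2)$, choosing first $\beta>0$ and then $r>0$ small. On $\{|x-z|\le2r\}$ the jets of $P$ lie in $\mathcal G$ and $P>f$. On the annulus $\{r\le|x-z|\le2r\}$ we have $P>W$, so some admissible family has $w<P$ there.

Let $\chi:E\to[0,1]$ be smooth, equal to $1$ on $B(z,r)$ and supported in $B(z,2r)$. The function $v=\chi P+(1-\chi)(T+1)$ equals $P$ on $B(z,r)$ and exceeds $w$ elsewhere. Adjoining it to the family preserves admissibility. But $v(z)<W(z)$, a contradiction. This proves the claim.

*Step 2: general position.* Choose an admissible family $v_1,\dots,v_m$ with $w<f+\epsilon/2$ on $D$. Call $v_i$ *active* at the points where $v_i=w$. On $D$, we have $|w-f|<\epsilon$, and the jets of active members lie in $\mathcal G$. By compactness, both facts persist when small constants are added to the $v_i$.

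Apply Sard's theorem to the maps $(v_{i_1}-v_{i_0},\dots,v_{i_j}-v_{i_0})$, for all choices of distinct indices. It shows that, for almost every choice of the constants, the derivatives of the members active at any one point are affinely independent. Fix such small constants and keep the notation $v_i$, $w$.

*Step 3: smoothing.* Put
$$u_N=-\frac1N\log\sum_ie^{-Nv_i},\qquad t_i^N=\frac{e^{-Nv_i}}{\sum_je^{-Nv_j}} .$$
Then $u_N\to w$ uniformly, and
$$u_N'=\sum_it_i^Nv_i',\qquad u_N''(h)=\sum_it_i^Nv_i''(h)-N\sum_it_i^N(v_i'-u_N',h)^2. \tag{5}$$
We show that $u=u_N$ works for large $N$. If not, the stated property fails at pairs $(p_N,S_N)$ along a sequence $N\to\infty$. We may assume that $p_N\to p$, $S_N\to S$ and $t_i^N(p_N)\to t_i$. Then $u_N'(p_N)\to\zeta=\sum t_iv_i'(p)$, and $v_i$ is active at $p$ whenever $t_i>0$.

Divide the second identity in (5) by $N$ and use $u_N''(p_N)\ge-MI$ on $S_N$. In the limit, $v_i'(p)-\zeta$ vanishes on $S$ whenever $t_i>0$. These derivatives are affinely independent and lie in an affine space of dimension at most $k$. So at most $k+1$ of the $t_i$ are positive.

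For each such $i$, take the subjet of $f$ provided by the definition of $\mathcal G$. Repeat one of them with weight zero if necessary. By (5),
$$u_N''(p_N)\le\sum t_i^N(p_N)v_i''(p_N)\to\sum t_iv_i''(p).$$
Hence these subjets satisfy (4) for $(u_N,p_N,S_N)$ when $N$ is large, a contradiction. □

A second-order step of length $r$ lowers a function only by an amount of order $r^2$. A sequence of such steps may therefore have infinite length. The next lemma forces it to converge by means of a penalty. The penalty resembles that of Borwein and Preiss [1], but its centers are dragged behind the moving point, as in the play operator of hysteresis theory. This makes the construction continuous in a parameter.

By (2) and convexity, $|\cdot|^2$ has a continuous Fréchet derivative $J:Y\to Y^*$, and
$$|(Jy,h)|\le2|y||h|,\qquad |y+h|^2\le|y|^2+(Jy,h)+C|h|^2. \tag{6}$$

Let $Q$ be a compact metric space, $G:Q\times X\to\mathbb R$ continuous, and $\sigma>0$. A point of $Q\times X$ is a *$\sigma$-descent point* of $G$ if there are a neighborhood $N$ of it and a number $\kappa>0$ with the following property. Let $R\subset Q$ be closed, $x:R\to X$ continuous with graph in $N$, $\ell:R\to Y^*$ continuous with norm at most $\sigma$, and $\nu>0$. Then there are continuous maps $a:R\times[0,1]\to X$ and $h:R\times[0,1]\to Y$, vanishing at $t=0$, with $\|a\|+|h|\le1/4$, such that
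$$\Delta:=G(q,x+a+h)-G(q,x)+\sigma\|a\|+(\ell,h)+\sigma|h|^2 \tag{7}$$
satisfies $\Delta\le\nu$ everywhere and $\Delta\le-\kappa$ at $t=1$.

**Lemma 2.** *Suppose that $G(\cdot,0)=0$ and that every point of*
$$Z=\{(q,x):\|x\|\le1,\ |G(q,x)|\le\sigma\}$$
*is a $\sigma$-descent point. Then for every $\nu>0$ there is a continuous $H:Q\times[0,1]\to X$ with*
$$H(q,0)=0,\quad \|H(q,t)\|\le1,\quad G(q,H(q,t))\le\nu,\quad G(q,H(q,1))\le-\frac{\sigma}{128C}.$$

**Proof.** Dividing $G$ by $\sigma$, we may assume $\sigma=1$. Put
$$\kappa_0=\frac1{64C},\qquad \rho_m=2^{-m-1},\qquad\beta_m=\frac{2^{-m}}C\qquad(m\ge1).$$
We may also assume $\nu\le\kappa_0/2$.

*Step 1: states.* A *state* consists of continuous maps
$$x:Q\to X,\qquad y,z_1,z_2,\ldots:Q\to Y,\qquad b:Q\to[0,\infty),\qquad\theta:Q\to[0,1],$$
with $|y-z_m|\le\rho_m$ for all $m$. In the initial state $\theta=1$ and all the other maps vanish. To a state we attach the continuous maps
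$$P=b+\sum_m\beta_m|y-z_m|^2,\qquad \Phi=G(q,x)+\theta P+(1-\theta)\kappa_0,\qquad \ell=\theta\sum_m\beta_mJ(y-z_m).$$
The norm of $\ell$ is at most $1$, and initially $\Phi=0$.

Given continuous increments $a:Q\to X$ and $h:Q\to Y$, we update the state as follows. Put
$$x^+=x+a+h,\qquad y^+=y+h,\qquad d_m=\max\{|y^+-z_m|-\rho_m,\,0\}\le|h|.$$
Let $z_m^+$ be obtained by moving $z_m$ a distance $d_m$ along the segment towards $y^+$. Finally, put
$$b^+=b+\|a\|+\sum_m\beta_m\rho_md_m,\qquad \theta^+=\min\big\{\theta,\ \max\{2-P^+/\kappa_0,\,0\}\big\}.$$
The result is again a state. We have $|y^+-z_m^+|^2+\rho_md_m\le|y^+-z_m|^2$, so (6) gives
$$\theta P^+\le\theta P+\|a\|+(\ell,h)+|h|^2 .$$
Moreover, $\theta^+<\theta$ only where $P^+>\kappa_0$. Therefore
$$G(q,x^+)\le\Phi^+\le G(q,x^+)+\theta P^++(1-\theta)\kappa_0\le\Phi+\Delta, \tag{8}$$
with $\Delta$ as in (7).

After any number of updates from the initial state, $b$ is the total distance travelled by $x-y$ in $X$, plus the sum over $m$ of $\beta_m\rho_m$ times the total distance travelled by $z_m$ in $Y$. Since $\beta_1\rho_1=1/(8C)$ and $x=(x-y)+z_1+(y-z_1)$, it follows that
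$$\|x\|\le8CP+\tfrac14. \tag{9}$$

*Step 2: moves.* By paracompactness there are continuous functions $\psi_i:Q\times X\to[0,1]$, with locally finite supports, such that the interiors of the sets $\{\psi_i=1\}$ cover the closed set $Z$. We can arrange that each $\operatorname{supp}\psi_i$ lies in a neighborhood $N_i$, with constant $\kappa_i$, as in the definition of a descent point. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,2\kappa_0]$ and to $0$ on $[3\kappa_0,\infty)$.

A *move of type $i$* is the following operation on the current state. Apply the definition of a descent point to
$$R=\{q:(q,x(q))\in\operatorname{supp}\psi_i\}$$
and to the current $x$ and $\ell$. Use the tolerance $2^{-n}\nu$ if this is the $n$-th move. With the resulting $a,h$ and with $\tau(q)=\psi_i(q,x(q))\chi(P(q))$, form the increments
$$a(q,t\tau(q)),\qquad h(q,t\tau(q)),\qquad 0\le t\le1,$$
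extended by zero outside $R$. They are continuous on $Q\times[0,1]$. Adding them to $x$ defines a homotopy, and we update the state by their values at $t=1$.

By (8), $\Phi$ increases by at most $\nu$ over any succession of moves. Applying (8) also at the intermediate times $t$, we see that $G\le\nu$ along all the homotopies. A point is displaced only if $P<3\kappa_0$, in which case $\|x\|<3/4$ by (9). So all the homotopies stay in the closed unit ball.

*Step 3: termination.* Perform the moves in rounds. A round consists of one move of each of the finitely many types $i$ for which $\operatorname{supp}\psi_i$ meets the graph of $x$ at the start of the round.

Let $Q_n$ be the set of $q$ at which $P\le2\kappa_0$ and $\Phi\ge-\kappa_0$ in all states up to the end of round $n$. These compact sets decrease. Suppose that some $q$ belongs to all of them.

Then $b(q)$ stays bounded, so the successive values of $x(q)-y(q)$, and of each $z_m(q)$, converge. Since $|y-z_m|\le\rho_m$ and $\rho_m\to0$, the values of $y(q)$ form a Cauchy sequence. Thus $x(q)$ converges to some $x_\infty$.

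In every state $-3\kappa_0\le G(q,x(q))\le\nu$, so $(q,x_\infty)\in Z$. Hence some $\psi_i$ equals $1$ near $(q,x_\infty)$. Every sufficiently late round then contains a move of type $i$ with $\tau(q)=1$, which lowers $\Phi(q)$ by at least $\kappa_i$. This contradicts $\Phi(q)\ge-\kappa_0$.

So $Q_n=\emptyset$ for some $n$. Let $H$ be the concatenation of the homotopies of the first $n$ rounds. For each $q$, one of two things has happened in some state.

- We had $\Phi(q)<-\kappa_0$. Then $G\le\Phi\le\nu-\kappa_0$ at $q$ in the final state.
- We had $P(q)>2\kappa_0$. Then $\theta(q)=0$ from that state on, so $G=\Phi-\kappa_0\le\nu-\kappa_0$ at $q$ in the final state.

In both cases $G(q,H(q,1))\le-\kappa_0/2$. □

We use Lemma 2 twice. The first use is for the smooth approximations of Lemma 1. Here it matters that the decrease in Lemma 2 depends only on $\sigma$ and $C$.

**Lemma 3.** *Let $\mu_k(x_0)>\gamma>0$ and $\rho>0$. Put*
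$$s=\frac{\gamma}{8C(k+1)},\qquad |h|_0=\frac{|h|}{\varphi(x_0)}.$$
*There are $\delta,\kappa>0$ with the following property. Let $R$ be a compact metric space with $\dim R\le k$. Let $g:R\to B(x_0,\delta)$ and $\ell:R\to Y^*$ be continuous, with $|(\ell(q),\cdot)|\le s|\cdot|_0$, and let $\nu>0$. Then there is a continuous $h:R\times[0,1]\to Y$, with $h(\cdot,0)=0$ and $|h|\le\rho$, such that*
$$f(g+h)-f(g)+(\ell,h)+s|h|_0^2 \tag{10}$$
*is at most $\nu$ everywhere and at most $-\kappa$ at $t=1$.*

**Proof.** *Step 1: the constants.* Choose a finite-dimensional $L\subset Y$ and $\delta>0$ such that no $(L,4\delta)$-frame at $x_0$ satisfies (3) with $\sigma=\gamma$. Fix a Euclidean norm $|\cdot|_L$ on $L$ whose closed unit ball $B_L$ satisfies
$$|h|\le\min\{\rho,\delta\},\qquad |h|_0\le\tfrac12\qquad(h\in B_L).$$
Choose $\tau>0$ with $\tau|h|_L\le s|h|_0$ and $\tau|h|_L^2\le s|h|_0^2$ on $L$. Set $\kappa=\tau/512$.

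*Step 2: reduction to a smooth function.* Let $R,g,\ell,\nu$ be given. We may assume $\nu\le\kappa$. Since $g(R)+B_L$ is compact, there is $\omega\in(0,\delta/2)$ such that
$$|f(p')-f(p)|<\nu/8\qquad\text{if }p\in g(R)+B_L,\ \|p'-p\|\le2\omega.$$
A partition of unity gives a finite-dimensional space $E$, with $L\subset E\subset X$, and a continuous $\tilde g:R\to E$ with $\|\tilde g-g\|\le\omega$.

Let $\pi:E\to L$ be a linear projection. Extend $|\cdot|_L$ to a Euclidean norm $|\cdot|_E$ for which $\pi$ is orthogonal, taking it so large on $\ker\pi$ that $\|v-\pi v\|\le\omega|v|_E$. Let $B_E$ be its closed unit ball. Then $\|v\|\le2\delta|v|_E$ on $E$, and $D=\tilde g(R)+B_E$ lies in $B(x_0,3\delta)$.

Apply Lemma 1 to $f|_E$ and $D$, with $M=2(k+1)(Cs+\tau)$. Take $\epsilon\le\min\{1/2,\nu/8\}$ so small that, on $L$,
$$2\epsilon|h|_L\le4\delta\|h\|,\qquad \epsilon|h|_L\le\tfrac\gamma2|h|_0,\qquad\epsilon|h|_L^2\le\tfrac\gamma2|h|_0^2. \tag{11}$$
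With the resulting $u$, define on $R\times E$
$$G(q,v)=u(\tilde g(q)+v)-u(\tilde g(q))+(\ell(q),\pi v)+s|\pi v|_0^2 .$$
For $v\in B_E$, this differs by at most $\nu/2$ from the value of (10) at $h=\pi v$.

We shall show that every point of $R\times B_E$ is a $\tau$-descent point of $G$, with $(E,|\cdot|_E)$ in the role of both $X$ and $Y$. Lemma 2, with smoothness constant $2$ and tolerance $\nu/2$, then gives a map $H$ with final value of $G$ at most $-\tau/256=-2\kappa$. The map $h=\pi H$ has the required properties.

*Step 3: an alternative.* Define a norm $n$ on $E$ by
$$n(v)^2=Cs|\pi v|_0^2+\tau|v|_E^2.$$
Then $n^2\le(Cs+\tau)I$ on $E$ and $n^2\le2Cs|\cdot|_0^2$ on $L$. We claim that at each $p\in D$ at least one of the following holds:

(A) $(u'(p),v)<-4s|v|_0$ for some $v\in L$;

(B) there is a $(k+1)$-dimensional subspace $V\subset E$ with $u''(p)(v)<-2n(v)^2$ for all $v\in V\setminus\{0\}$.

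Suppose that both fail. Then $u''(p)\ge-2(k+1)n^2$ on some subspace $S\subset E$ of codimension at most $k$. Indeed, otherwise we could successively choose $v_0,\dots,v_k$, pairwise orthogonal for $u''(p)$, with $n(v_i)=1$ and $u''(p)(v_i)<-2(k+1)$. For $(c_i)\ne0$ we would get
$$u''(p)\Big(\sum c_iv_i\Big)<-2(k+1)\sum c_i^2\le-2\,n\Big(\sum c_iv_i\Big)^2,$$
which gives (B).

In particular $u''(p)\ge-MI$ on $S$, so Lemma 1 provides subjets satisfying (4). Their base points lie in $B(x_0,4\delta)$. By (11), their restrictions to $L$, together with $S\cap L$, form an $(L,4\delta)$-frame at $x_0$. Since (A) fails, the mean of this frame satisfies
$$|(\xi,h)|\le\big(4s+\tfrac\gamma2\big)|h|_0\le\gamma|h|_0\quad\text{on }L,$$
$$A(h)\ge-\big(4C(k+1)s+\tfrac\gamma2\big)|h|_0^2=-\gamma|h|_0^2\quad\text{on }S\cap L.$$
This contradicts the choice of $L$ and $\delta$.

*Step 4: descent.* Fix $(q_0,v_0)\in R\times B_E$ and put $p=\tilde g(q_0)+v_0$. For $r\in(0,1/4]$, to be chosen below, let
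$$N=\{(q,x):|x|_E<2,\ |\tilde g(q)+x-p|_E<r\}.$$
On a closed subset of $R$, consider a continuous map $x$ with graph in $N$ and a continuous map $\ell_1$ into $E^*$ with norm at most $\tau$. Put
$$p(q)=\tilde g(q)+x(q),\qquad \ell_2=\big(\ell+s\varphi(x_0)^{-2}J(\pi x)\big)\circ\pi+\ell_1 .$$
Then $|(\ell_2,v)|\le4s|v|_0$ on $L$. By (6), the expression (7), formed with $\tau$, $\ell_1$, $a=0$ and an increment $v\in E$, satisfies
$$\Delta\le u(p(q)+v)-u(p(q))+(\ell_2(q),v)+n(v)^2. \tag{12}$$

In case (A), normalize the vector so that $|v|_E=1$. Choose $r$ and $\beta>0$ such that
$$(u'(p'),v)+4s|v|_0+r\,n(v)^2\le-\beta\qquad\text{for }|p'-p|_E\le2r.$$
By (12), the increment $trv$ gives $\Delta\le-\beta rt$.

In case (B), choose $r$ and $\beta>0$ such that
$$\tfrac12u''(p')(v)+n(v)^2\le-\beta\qquad\text{for }|p'-p|_E\le2r,\ v\in V,\ |v|_E=1.$$
Identify $V^*$ with $V$, and let $\nu'>0$. By (HW), the map $q\mapsto(u'(p(q))+\ell_2(q))|_V$ is within $\nu'$ of a continuous map $F$ that vanishes nowhere. Put $v(q)=-F(q)/|F(q)|_E$. Then $(u'(p(q))+\ell_2(q),v(q))\le\nu'$. By (12) and Taylor's formula, the increment $trv(q)$ gives
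$$\Delta\le\nu'rt-\beta r^2t^2.$$
As $\nu'$ is arbitrary, this meets any prescribed tolerance and gives $\Delta\le-\beta r^2/2$ at $t=1$.

In both cases $(q_0,v_0)$ is a $\tau$-descent point. □

**Proof of Theorem 1.** Write $K=K_c^k$ and $(K)_\delta=\{x:\operatorname{dist}(x,K)<\delta\}$, which is empty if $K$ is empty. The $(\varphi-C)_c^k$-condition and the lower semicontinuity of $m_k$ show that $K$ is compact. Choose $\delta>0$ with $(K)_{4\delta}\subset U$. There is $\gamma\in(0,\varepsilon_0)$ such that
$$m_k(p)>\gamma\qquad\text{if }|f(p)-c|\le2\gamma,\ p\notin(K)_\delta. \tag{13}$$
Otherwise a sequence outside $(K)_\delta$ would converge to a point of $K$.

Let $\Lambda$ be a Lipschitz constant of $\varphi$. Choose $0<r\le\min\{1,\varepsilon_0\}$ such that $\Lambda r\le1/2$ and $2r\varphi\le\delta$ on the bounded set $(K)_{4\delta}$. If $\|p-x\|\le r\varphi(x)$, then $\frac12\varphi(x)\le\varphi(p)\le\frac32\varphi(x)$, and consequently
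$$x\notin(K)_{2\delta}\Rightarrow p\notin(K)_\delta,\qquad x\in(K)_{3\delta}\Rightarrow p\in(K)_{4\delta}. \tag{14}$$
Put
$$s=\frac{\gamma}{8C(k+1)},\qquad\sigma=\frac{sr^2}4,\qquad\varepsilon=\frac{\sigma}{256C}\le\frac\gamma4 .$$

Let $Q,g,\nu$ be given. We may assume $\nu\le\gamma/4$. Consider the compact sets
$$Q_1=\{q:|f(g(q))-c|\le\gamma,\ g(q)\notin(K)_{2\delta}\},$$
$$Q_2=\{q:|f(g(q))-c|\le\gamma/2,\ g(q)\notin(K)_{3\delta}\}.$$
Let $w(q)=r\varphi(g(q))$, and define on $Q_1\times X$
$$G(q,x)=f(g(q)+w(q)x)-f(g(q)).$$

We verify the hypothesis of Lemma 2. Let $\|x_0\|\le1$ and $|G(q_0,x_0)|\le\sigma$, and put $p=g(q_0)+w(q_0)x_0$. By (13) and (14), $m_k(p)>\gamma$. For $q$ near $q_0$ we have $w(q)>w_0:=r\varphi(p)/2$, and hence
$$\frac{\sigma}{w(q)}\le\frac s{\varphi(p)},\qquad\frac\sigma{w(q)^2}\le\frac s{\varphi(p)^2}. \tag{15}$$
Let $x$ and $\ell$ be maps as in the definition of a descent point, and write $p(q)=g(q)+w(q)x(q)$. By shrinking the neighborhood of $(q_0,x_0)$, we can ensure that (15) holds and that $p(q)$ lies in any prescribed ball about $p$. There are two cases.

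1) Suppose that $\varphi(p)|df|(p)>\gamma$. Take $\mathcal H$ from the definition of the weak slope, with rate $\gamma/\varphi(p)$ and radius $\delta'\le w_0/4$. Put
$$h=0,\qquad a(q,t)=\frac{\mathcal H(p(q),t\delta')-p(q)}{w(q)}.$$
Then $\|a\|\le1/4$, and (15) gives $\Delta\le-(\gamma-s)t\delta'/\varphi(p)$.

2) Suppose that $\mu_k(p)>\gamma$. Apply Lemma 3 at $p$, with $\rho=w_0/4$, to the maps $p(q)$ and $\ell(q)/w(q)$. This is allowed by (15). Let $\tilde h$ be the resulting map, and put $a=0$ and $h=\tilde h/w$. Then $|h|\le1/4$, and by (15) the quantity $\Delta$ does not exceed the corresponding expression (10).

In either case $(q_0,x_0)$ is a $\sigma$-descent point. Lemma 2 therefore gives a map $H$ on $Q_1\times[0,1]$, with $G(q,H(q,1))\le-2\varepsilon$.

The set $Q_2$ lies in the interior of $Q_1$. Choose a continuous $\psi:Q\to[0,1]$, equal to $1$ on $Q_2$ and supported in $Q_1$. Define
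$$\eta(q,t)=g(q)+w(q)H(q,t\psi(q))\quad(q\in Q_1),\qquad\eta(q,t)=g(q)\quad(q\notin Q_1).$$
This map is continuous and satisfies (a), (b) and (c).

Let $g(q)\in f^{c+\varepsilon}\setminus(K)_{3\delta}$. If $q\in Q_2$, then $f(\eta(q,1))\le f(g(q))-2\varepsilon\le c-\varepsilon$. Otherwise $f(g(q))<c-\gamma/2$, and (c) gives $f(\eta(q,1))<c-\gamma/4\le c-\varepsilon$. This proves (e). If instead $g(q)\in(K)_{3\delta}$, then $\eta(q,1)\in U$ by (14). Thus (d) holds as well. □

**Proof of Theorem 2.** (i) Suppose that there is no such sequence. Then the $(\varphi-C)_c^k$-condition holds vacuously, and $K_c^k=\emptyset$. Apply Theorem 1 with $U=\emptyset$ and $0<\varepsilon_0<c-\sup_{Q_0}f\circ g_0$. Take $g\in\Gamma$ with $\max f\circ g\le c+\varepsilon$. By (b), $\eta(\cdot,1)\in\Gamma$. By (e), $\max f\circ\eta(\cdot,1)\le c-\varepsilon$. This contradicts the definition of $c$.

(ii) A subsequence of the sequence in (i) converges. Its limit lies in $K_c^k$, because $m_k$ is lower semicontinuous.

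(iii) For a finite-dimensional $L\subset X$, let $K(L)$ be the set $K_c^k$ obtained by taking $Y=L$, with a Euclidean norm dominating $\|\cdot\|$. Condition b) implies c) for this $Y$. So $K(L)$ is compact, and it is nonempty by (ii).

A frame on $L$ restricts to a frame on any subspace $L'\subset L$, with $S$ replaced by $S\cap L'$. Also, all norms on $L$ are equivalent. Hence $x\in K(L)$ if and only if $f(x)=c$, $|df|(x)=0$, and for every $\delta>0$ some $(L,\delta)$-frame at $x$ satisfies (1).

In particular $K(L_1+L_2)\subset K(L_1)\cap K(L_2)$. The compact sets $K(L)$ thus have the finite intersection property, and any point common to all of them is as required. □

**Proof of Theorem 3.** Every path from $0$ to $x_1$ meets the sphere $\|x\|=\rho$, so $c\ge\alpha>\max\{f(0),f(x_1)\}$. Apply Theorem 2 with $Q=[0,1]$, $Q_0=\{0,1\}$, $g_0(t)=tx_1$ and $k=1$. □
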